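# A Short Convergence Proof for Two Descent Methods for Nonsmooth Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bigi, Pappalardo and Passacantando devised two descent methods for equilibrium problems on a compact convex set, with a bifunction that is convex in the second variable and locally Lipschitz in the first, uniformly in the second. This paper gives a short common proof that the cluster points of both methods are solutions. Generalized differentiation of the gap function is replaced by continuity and one estimate along the search direction. The first method is treated under its original assumptions: strict generalized ∇-monotonicity and closedness of the graph of the partial generalized gradient. The second is treated under generalized c-monotonicity, and the closedness assumption turns out to be unnecessary for it.

**Keywords** nonsmooth equilibrium problem · gap functions · descent methods · Armijo line search

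**Mathematics Subject Classification** 90C33 · 49M37

## 1 Introduction

The equilibrium problem, in the form studied by Blum and Oettli [1], covers optimization problems, variational inequalities and Nash games. A gap function turns it into a minimization problem, to which descent methods can be applied.

For smooth data, this approach was developed by Fukushima [2] for variational inequalities and by Mastroeni [3] for general equilibria; see [4] for a recent variant. These methods require strict or strong forms of monotonicity. Weaker forms are enough if the regularization parameter is reduced when descent becomes poor, as shown by Zhu and Marcotte [5] for variational inequalities and in [6] for equilibria.

For nonsmooth data, descent methods were given in [7,8] for variational inequalities with a locally Lipschitz operator, and in [9] for directionally differentiable bifunctions. Bigi, Pappalardo and Passacantando [10] treated locally Lipschitz bifunctions. Their main results, Theorems 4.1 and 4.2 of [10], establish the convergence of two algorithms on a bounded feasible set, and we know of no other proof at this level of generality. They first show that the gap function is locally Lipschitz and bound its Clarke directional derivative. Then, for each algorithm, they consider step sizes tending to zero, apply the nonsmooth mean value theorem to the gap function, and pass to the limit by upper semicontinuity of that derivative.

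We prove both theorems without these steps. If one trial step satisfies the line search inequality strictly at a point, then by continuity the same step is acceptable at all nearby points. Such a point cannot be a cluster point of the iterates. This is the classical convergence principle of Zangwill [11] and Polak [12, Section 1.3]. Its benefit here is that descent has to be checked only along one segment issuing from one fixed point. A single application of the nonsmooth mean value theorem, to the bifunction itself, does this for both algorithms. Moreover, under generalized c-monotonicity we use the monotonicity inequality before passing to the limit. This removes the closed graph assumption of [10] from the second theorem.

Section 2 sets out the assumptions and the elementary properties of the gap function. Section 3 proves the descent estimate. Section 4 states the algorithms and proves their convergence. The only nonsmooth tools quoted are the basic facts from [13] listed in Section 2.

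## 2 Equilibria and Gap Functions

Let $C\subseteq\mathbb R^n$ be nonempty, convex and compact. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be such that $f(x,\cdot)$ is convex and $f(x,x)=0$ for every $x$. The *equilibrium problem* is

$$\text{find } x^*\in C \ \text{ such that }\ f(x^*,y)\ge 0\quad\forall\, y\in C. \tag{EP}$$

As in [10], we fix a continuously differentiable $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for all $x,y\in C$,

- (H1) $h(x,y)\ge0$, $h(x,x)=0$ and $\nabla_yh(x,x)=0$;
- (H2) $h(x,\cdot)$ is strongly convex;
- (H3) $\langle\nabla_xh(x,y)+\nabla_yh(x,y),y-x\rangle\ge0$.

The following assumption is in force throughout the paper. It is assumption (A1) of [10], written for a bounded set $C$.

**Assumption (A1)** Each point of $C$ is the centre of an open ball of $\mathbb R^n$ on which the functions $f(\cdot,y)$, $y\in C$, are Lipschitz with a common constant.

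If $g$ is Lipschitz with constant $L$ on an open ball $B$, its generalized directional derivative and generalized gradient at $z\in B$ are

$$g^\circ(z;d):=\limsup_{u\to z,\ t\downarrow0}\frac{g(u+td)-g(u)}{t},\qquad \partial g(z):=\{\xi:\langle\xi,d\rangle\le g^\circ(z;d)\ \ \forall\, d\in\mathbb R^n\}.$$

By [13, Proposition 2.1.2], every $\xi\in\partial g(z)$ satisfies $\|\xi\|\le L$, and $g^\circ(z;d)=\max\{\langle\xi,d\rangle:\xi\in\partial g(z)\}$. Lebourg's mean value theorem [13, Theorem 2.3.7] states that for $u,v\in B$ there are $z\in[u,v]$ and $\xi\in\partial g(z)$ with $g(u)-g(v)=\langle\xi,u-v\rangle$.

We write $f_x^\circ((x,y);d)$ and $\partial_xf(x,y)$ for these objects when $g=f(\cdot,y)$ and $z=x$. The ordinary directional derivative of $f(x,\cdot)$ at $y$ is $f'_y((x,y);d)$. The next assumption is used only where it is mentioned.

**Assumption (A2)** The set $\{(x,y,\xi): x,y\in C,\ \xi\in\partial_xf(x,y)\}$ is closed.

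In [10] it is stated for $-f$, which is equivalent because $\partial(-g)=-\partial g$.

For $\alpha>0$ put $f_\alpha:=f+\alpha h$. For $x\in C$ the function $f_\alpha(x,\cdot)$ is strongly convex, so it has a unique minimizer $y_\alpha(x)$ over $C$. The *gap function* and the *search direction* are

$$\varphi_\alpha(x):=\max_{y\in C}\,[-f_\alpha(x,y)]=-f_\alpha(x,y_\alpha(x)),\qquad d_\alpha(x):=y_\alpha(x)-x.$$

The following properties are standard (see [3,14]); we include the proof for completeness.

**Lemma 2.1** *Let $\alpha>0$.*

*a) $f$ is continuous on $C\times C$, and $y_\alpha$ and $\varphi_\alpha$ are continuous on $C$.*

*b) For $x\in C$ we have $\varphi_\alpha(x)\ge0$, with equality if and only if $d_\alpha(x)=0$. In that case $x$ solves (EP).*

*Proof* a) The continuity of $f$ follows from (A1) and the continuity of the finite convex functions $f(x,\cdot)$. Let $x^k\to x$ in $C$ and let $w$ be a cluster point of $\{y_\alpha(x^k)\}$. For each $y\in C$, the inequality $f_\alpha(x^k,y_\alpha(x^k))\le f_\alpha(x^k,y)$ yields $f_\alpha(x,w)\le f_\alpha(x,y)$. Hence $w=y_\alpha(x)$. As $C$ is compact, $y_\alpha$ is continuous, and therefore so is $\varphi_\alpha$.

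b) The first sentence follows from $f_\alpha(x,x)=0$ and the uniqueness of the minimizer. If $\varphi_\alpha(x)=0$ and $y\in C$, the convexity of $f(x,\cdot)$ and (H1) give

$$0\le f_\alpha(x,x+t(y-x))\le t f(x,y)+o(t)\qquad\text{as } t\downarrow0.$$

Thus $f(x,y)\ge0$. □

## 3 Monotonicity and Descent

The two monotonicity conditions below were introduced in [10].

**Definition 3.1** The bifunction $f$ is *strictly generalized ∇-monotone* on $C$ if

$$f_x^\circ((x,y);x-y)+f_y'((x,y);x-y)<0\qquad\forall\,x,y\in C,\ x\ne y. \tag{1}$$

It is *generalized c-monotone* on $C$ if

$$f_x^\circ((x,y);x-y)\le f(x,y)\qquad\forall\,x,y\in C. \tag{2}$$

For $x\in C$ and $\alpha>0$ define

$$D_\alpha(x):=\limsup_{t\downarrow0}\frac{\varphi_\alpha(x+t\,d_\alpha(x))-\varphi_\alpha(x)}{t},$$

$$r_\alpha(x):=h(x,y_\alpha(x))+\langle\nabla_xh(x,y_\alpha(x)),d_\alpha(x)\rangle .$$

The function $r_\alpha$ is continuous on $C$. By compactness, $|r_\alpha(x)|\le M$ for a constant $M$ independent of $x$ and $\alpha$.

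The next theorem is the counterpart, for the one-sided slope $D_\alpha$, of the descent estimates in [10, Section 3]. Its proof opens with Danskin's comparison [15], and the computation in part a) is that of [3,10].

**Theorem 3.1** *Suppose (A1) holds, and let $x\in C$ and $\alpha>0$.*

*a) If (A2) and (1) hold and $\varphi_\alpha(x)>0$, then $D_\alpha(x)<0$.*

*b) If (2) holds, then $D_\alpha(x)\le-\varphi_\alpha(x)-\alpha\, r_\alpha(x)$.*

*Proof* Write $y=y_\alpha(x)$ and choose $t_i\downarrow0$ along which the upper limit $D_\alpha(x)$ is attained. Put $u^i=x+t_i(y-x)\in C$ and $w^i=y_\alpha(u^i)$, so that $w^i\to y$. We have $\varphi_\alpha(x)\ge-f_\alpha(x,w^i)$. For large $i$, Lebourg's theorem for $f(\cdot,w^i)$ and the ordinary mean value theorem for $h(\cdot,w^i)$ give

$$\frac{\varphi_\alpha(u^i)-\varphi_\alpha(x)}{t_i}\le\frac{f_\alpha(x,w^i)-f_\alpha(u^i,w^i)}{t_i}=\langle\xi^i+\alpha\nabla_xh(v^i,w^i),x-y\rangle,$$

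where $z^i,v^i\in[x,u^i]\subseteq C$ and $\xi^i\in\partial_xf(z^i,w^i)$. The vectors $\xi^i$ are bounded by (A1), so we may assume $\xi^i\to\xi$. Hence

$$D_\alpha(x)\le\langle\xi,x-y\rangle+\alpha\langle\nabla_xh(x,y),x-y\rangle. \tag{3}$$

a) By (A2), $\xi\in\partial_xf(x,y)$, and by Lemma 2.1, $y\ne x$. Applying (1) to the first term in (3) and (H3) to the second, we obtain

$$D_\alpha(x)<-f_y'((x,y);x-y)-\alpha\langle\nabla_yh(x,y),x-y\rangle\le0.$$

The last inequality holds because $y$ minimizes $f_\alpha(x,\cdot)$ over the convex set $C$, which contains $x$.

b) Condition (2) at $(z^i,w^i)$ gives $\langle\xi^i,z^i-w^i\rangle\le f(z^i,w^i)$. Since $f$ is continuous, in the limit

$$\langle\xi,x-y\rangle\le f(x,y)=-\varphi_\alpha(x)-\alpha\,h(x,y).$$

Substituting this in (3) proves the claim. □

**Remark 3.1** Assumption (A2) does not follow from (A1) and (2). Take $C=[-1,1]$ and

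$$f(x,y)=|y-x|+|y|-|x|+y-x,$$

which satisfies (A1). For $x\neq y$, every $\xi\in\partial_xf(x,y)$ has the form $\operatorname{sgn}(x-y)-\sigma-1$ with $|\sigma|\le1$ and $\sigma x=|x|$. Hence

$$\xi\,(x-y)=|y-x|+\sigma y-|x|+y-x\le f(x,y),$$

and (2) holds. However, $\partial_xf(x,y)=\{-3\}$ for $0<x<y$, while $\partial_xf(0,0)=\{-1\}$. So (A2) fails.

## 4 Algorithms

The two methods use the same line search with different exponents. Fix $\alpha>0$, $\beta,\gamma\in\,]0,1[$ and $p\in\{1,2\}$. At $x\in C$, the line search tries the steps $t=1,\gamma,\gamma^2,\dots$ in this order and accepts the first one for which

$$\varphi_\alpha(x+t\,d_\alpha(x))\le(1-\beta t^p)\,\varphi_\alpha(x). \tag{4}$$

It returns the point $T_{\alpha,p}(x):=x+t\,d_\alpha(x)$, which lies in $C$.

Call $x$ *improvable* if some trial step satisfies (4) strictly. The line search is clearly finite at such a point. The following lemma is the principle of [11,12] in the form we need.

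**Lemma 4.1** *If $\{x^k\}\subseteq C$ is an infinite sequence with $x^{k+1}=T_{\alpha,p}(x^k)$ for all $k$, then none of its cluster points is improvable.*

*Proof* Suppose a trial step $t$ satisfies (4) strictly at a cluster point $x$. Then $\varphi_\alpha(x)>0$, because $\varphi_\alpha$ is non-negative. By continuity, the same $t$ satisfies (4) on a neighbourhood $U$ of $x$ in $C$. Whenever $x^k\in U$, the accepted step is therefore at least $t$, and

$$\varphi_\alpha(x^{k+1})\le(1-\beta t^p)\,\varphi_\alpha(x^k).$$

This happens infinitely often, and no iteration increases $\varphi_\alpha$. Thus $\varphi_\alpha(x^k)\to0$, and so $\varphi_\alpha(x)=0$, a contradiction. □

In this notation, the first method of [10] is the following.

**Algorithm 1**

0. Take $\alpha>0$, $\beta,\gamma\in\,]0,1[$ and $x^0\in C$. Let $k=0$.
1. Stop if $d_\alpha(x^k)=0$.
2. Let $x^{k+1}=T_{\alpha,2}(x^k)$, increase $k$ by one and return to Step 1.

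**Theorem 4.1** *Let $C$ be compact and convex, let (A1) and (A2) hold, and let $f$ be strictly generalized ∇-monotone on $C$. Then every line search in Algorithm 1 is finite. If the algorithm stops, its last iterate solves (EP). Otherwise $\{x^k\}$ is bounded and all its cluster points solve (EP).*

*Proof* Let $x\in C$ with $\varphi_\alpha(x)>0$. Theorem 3.1 a) gives $D_\alpha(x)<0$, so

$$\frac{\varphi_\alpha(x+t\,d_\alpha(x))-\varphi_\alpha(x)}{t}<-\beta\,t\,\varphi_\alpha(x)$$

for all small $t>0$. Hence $x$ is improvable for $p=2$.

Step 2 is reached only at such points, so every line search is finite. The iterates stay in $C$, and by Lemma 4.1 the function $\varphi_\alpha$ vanishes at each of their cluster points. By Lemma 2.1 b), these points solve (EP), as does any point where the algorithm stops. □

The second method of [10] reduces $\alpha$ when the bound in Theorem 3.1 b) does not promise enough descent.

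**Algorithm 2**

0. Take $0<\beta<\eta<1$, $\gamma\in\,]0,1[$, positive numbers $\alpha_k\downarrow0$ and $x^0\in C$. Let $k=1$.
1. Let $z^0=x^{k-1}$ and $j=0$.
2. Stop if $d_{\alpha_k}(z^j)=0$.
3. If
$$-\varphi_{\alpha_k}(z^j)-\alpha_k\,r_{\alpha_k}(z^j)<-\eta\,\varphi_{\alpha_k}(z^j), \tag{5}$$
let $z^{j+1}=T_{\alpha_k,1}(z^j)$, increase $j$ by one and return to Step 2. Otherwise let $x^k=z^j$, increase $k$ by one and return to Step 1.

**Theorem 4.2** *Let $C$ be compact and convex, let (A1) hold, and let $f$ be generalized c-monotone on $C$. Then every line search in Algorithm 2 is finite. If the algorithm stops, its last iterate solves (EP). Otherwise it generates either an infinite sequence $\{z^j\}$ for one fixed $k$ or an infinite sequence $\{x^k\}$, and all cluster points of that sequence solve (EP).*

*Proof* Suppose that $z\in C$ and $\alpha>0$ satisfy $\varphi_\alpha(z)>0$ and

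$$-\varphi_\alpha(z)-\alpha\,r_\alpha(z)\le-\eta\,\varphi_\alpha(z). \tag{6}$$

Theorem 3.1 b) gives $D_\alpha(z)\le-\eta\,\varphi_\alpha(z)<-\beta\,\varphi_\alpha(z)$, so $z$ is improvable for $p=1$. Line searches are performed only at such points, hence they are finite. If the algorithm stops, Lemma 2.1 b) applies. Two cases remain.

Suppose first that $\{z^j\}$ is infinite for some fixed $k$. Put $\alpha=\alpha_k$ and let $z$ be a cluster point. Every $z^j$ satisfies (5), so $z$ satisfies (6) by continuity. By Lemma 4.1, $z$ is not improvable. Hence $\varphi_\alpha(z)=0$, and $z$ solves (EP).

Suppose now that $\{x^k\}$ is infinite. Since (5) fails at $x^k$, we have $(1-\eta)\,\varphi_{\alpha_k}(x^k)\le\alpha_kM$. Therefore, for every $y\in C$,

$$f(x^k,y)+\alpha_k\,h(x^k,y)\ge-\varphi_{\alpha_k}(x^k)\ge-\frac{\alpha_kM}{1-\eta}.$$

Taking the limit along a subsequence converging to $x^*$ gives $f(x^*,y)\ge0$. □

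Theorem 4.1 is Theorem 4.1 of [10]. Theorem 4.2 is Theorem 4.2 of [10] without assumption (A2), and by Remark 3.1 it applies to a strictly larger class of bifunctions.

## 5 Conclusions

Both convergence theorems of [10] follow from the continuity of the gap function and of the search direction, together with one estimate along that direction. The results of [10] on the Lipschitz continuity, Clarke derivative and stationary points of the gap function are not needed, and we have not reproved them. Since the algorithms are unchanged, the numerical tests in [10] apply as they stand.

Assumption (A2) enters the argument only once, to identify the limit $\xi$ in Theorem 3.1 a). We have not determined whether Theorem 4.1 holds without it. It would also be of interest to extend the argument to inexact evaluations of the gap function, for which the search direction need not depend continuously on the current point.
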